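# The Optimal $T^{-2/3}$ Residual of Second-Order Feedback-Controlled Systems with Separate Primal and Dual Friction Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much friction alone can accelerate a second-order differential equation system with feedback controls for convex programming. The masses equal one, the feedback is fixed, and a saddle point is assumed to exist. With a common nonnegative friction in the primal and dual equations, the worst-case residual at time $T$ is at least of order $T^{-1/2}$. For a prescribed $T$, we construct two separate positive friction schedules that give the residual $O(T^{-2/3})$. For the explicit feedback with a small step parameter, this holds for convex quadratic objectives with affine equality constraints over any closed convex set. For the implicit feedback, it holds for general convex programs. In both settings the exponent $2/3$ is optimal, even for nonnegative frictions chosen with full knowledge of the problem. The trajectory may travel to a distance of order $T^{1/3}$ times the initial one, and we show that this is unavoidable. The main tool is an adiabatic invariant for nonlinear convex-concave systems.

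## Keywords

Convex Programming, Second-Order Differential Equation, Feedback Control, Friction Schedule, Adiabatic Invariant

## 1. Introduction

Let $Q\subseteq\mathbb R^n$ be a nonempty closed convex set. We study the convex program

$$\min\{f(x):\ g_i(x)\le0\ (i\le m_1),\quad g_i(x)=0\ (m_1<i\le m),\quad x\in Q\},\tag{1.1}$$

where $f,g_i:\mathbb R^n\to\mathbb R$ are convex and the equality constraints are affine. Its Lagrange function is $\mathcal L(x,p)=f(x)+\langle p,g(x)\rangle$, with $p\in P=\mathbb R_+^{m_1}\times\mathbb R^{m-m_1}$. We assume that there is a saddle point $z^*=(x^*,p^*)\in Q\times P$:

$$\mathcal L(x^*,p)\le\mathcal L(x^*,p^*)\le\mathcal L(x,p^*)\qquad(x\in Q,\ p\in P).\tag{1.2}$$

Antipin [2] stabilized the saddle gradient flow of $\mathcal L$ by feedback controls. Chen, Wang, Sun and Yuan [1] gave his system inertia and studied the accumulation points of its trajectories. Their primal and dual equations have separate friction coefficients. We ask whether inertia makes this system faster, and the answer depends on this separation.

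Attouch and Maingé [3] and Boţ and Csetnek [4] proved convergence of second-order systems driven by cocoercive operators. Boţ and Csetnek [5] obtained the residual $o(t^{-1/2})$ for the first-order flow. Golowich, Pattathil and Daskalakis [6] showed that the exponent $1/2$ cannot be improved within a broad class of stationary discrete methods.

Residuals of order $1/t$ are available if the dynamics is changed. Lieder [7] uses Halpern's anchor, and Boţ, Csetnek and Nguyen [8] add the time derivative of the operator. Attouch and Peypouquet [9] accelerate through a growing regularization parameter, and He [10] combines vanishing damping with extrapolation of the constraints.

A different line of work keeps the method and changes only its parameters. Altschuler and Parrilo [11] accelerate gradient descent in this way. For saddle problems, Shugart and Altschuler [12] use asymmetric and periodically negative steps. Wu, Zheng, Cai and Luo [13] accelerate the extragradient method on biaffine problems with non-monotone step sizes.

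This paper belongs to the second line. We vary only the two frictions and keep both positive. Our results are as follows, for trajectories starting at rest at distance $R$ from a saddle point.

1. For large $T$ and $1\le\kappa\le T^{1/3}$, explicit schedules give the residual $O(R/\sqrt{\kappa T})$ at time $T$, and the trajectory stays within $O(\kappa R)$ of that saddle point. This holds for the unit-mass system of [1], with a small step parameter, when $f$ is quadratic, the constraints are equalities and $Q$ is arbitrary. It holds for every problem (1.1) satisfying (1.2) under the implicit feedback.
2. Under either feedback, no nonnegative frictions improve the order $RT^{-2/3}$. None improve the order $R/\sqrt{\kappa T}$ while ending within $\kappa R$ of the solution.
3. Under either feedback, a common nonnegative friction cannot improve the order $RT^{-1/2}$.

We also obtain the rate $T^{-2/3}$ for the constraint violation under a simpler explicit feedback, for differentiable programs with $Q=\mathbb R^n$. This needs no Lipschitz constant or multiplier bound.

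The rate is slower than that of anchoring. To our knowledge, however, it is the first improvement on the exponent $1/2$ for nonlinear convex-concave problems obtained by friction alone.

The following heuristic explains the schedules. For a scalar constraint with small coupling $\omega$ and constant frictions $\beta_1,\beta_2$, the oscillation decays at a rate close to

$$\frac{\omega^2}{2}\Big(\frac1{\beta_1}+\frac1{\beta_2}\Big)\Big(1-\frac1{\beta_1\beta_2}\Big).$$

Separating the frictions at a fixed product therefore increases the damping. It also changes the norm in which the system is stable, and the usual energy estimate loses the whole gain. A linear oscillator avoids this loss under slow changes, by adiabatic invariance [14]. We prove a nonlinear counterpart by averaging convexity inequalities over the past of the trajectory. Such averaging goes back to Zames and Falb [15]. Here we use two different averages, crossed between positions and forces.

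Section 2 describes the systems. Section 3 proves the upper bounds. Section 4 proves the lower bounds through two examples.

## 2. Preliminaries

Let $\Pi_C$ be the Euclidean projection onto $C$, and let $\alpha>0$. With unit masses, time-dependent frictions and the multiplier set $P$, the system of [1] reads

$$\ddot x+\beta_1(t)\dot x+x=\Pi_Q\big(x-\alpha\nabla_x\mathcal L(x,p^+)\big),\tag{2.1}$$

$$\ddot p+\beta_2(t)\dot p+p=\Pi_P\big(p+\alpha g(x+\beta_1(t)\dot x+\ddot x)\big),\tag{2.2}$$

$$p^+=\Pi_P(p+\alpha g(x)).\tag{2.3}$$

The argument of $g$ in (2.2) equals the right side of (2.1). With $z=(x,p)$, the system therefore has the form

$$\ddot x+\beta_1(t)\dot x+u(z)=0,\qquad \ddot p+\beta_2(t)\dot p+v(z)=0.\tag{2.4}$$

We call $G=(u,v)$ the *feedback* and $\|G(z)\|$ the *residual*. Since the masses and $G$ are fixed, a rate cannot be improved by rescaling time. We consider three feedbacks.

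**(I) Explicit feedback.** This is (2.1)-(2.3) with $f(x)=\frac12x^{\mathsf T}Hx+c^{\mathsf T}x$, $H\succeq0$, $g(x)=Ax-b$, $P=\mathbb R^m$ and arbitrary $Q$. It covers linear, convex quadratic, second-order cone and semidefinite programs in standard form. We take $\alpha$ so small that $M=I-\alpha H-\alpha^2A^{\mathsf T}A\succ0$, and we give the primal space the inner product $x^{\mathsf T}Mx'$.

**(II) Implicit feedback.** For any problem (1.1) and any $\alpha>0$, put $G(z)=z-\bar z$. Here $\bar z=(\bar x,\bar p)$ is the unique saddle point on $Q\times P$ of Rockafellar's regularized Lagrangian [16],

$$(y,q)\mapsto\alpha\mathcal L(y,q)+\tfrac12\|y-x\|^2-\tfrac12\|q-p\|^2.\tag{2.5}$$

**(III) Residual feedback.** Let $Q=\mathbb R^n$, let $f,g$ be differentiable, and replace the argument of $g$ in (2.2) by $x$. Thus $u=\alpha\nabla_x\mathcal L(x,p^+)$ and $v=p-p^+$.

In each case the zeros of $G$ are the saddle points (1.2). The constraint violation is at most $\|v\|/\alpha$, at the point $x-u$ in (I) and (II), and at $x$ in (III).

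For a $C^1$ function $\Phi$ with $u=\nabla_x\Phi$ and $v=-\nabla_p\Phi$, define

$$D(z,z')=\Phi(z')-\Phi(z)-\langle u(z),x'-x\rangle-\langle v(z'),p-p'\rangle.\tag{2.6}$$

Then

$$D(z,z')+D(z',z)=\langle G(z)-G(z'),z-z'\rangle.\tag{2.7}$$

**Lemma 2.1.** *Each of the three feedbacks comes from such a function $\Phi$. In (I) and (II), $G$ is $1$-Lipschitz and $D(z,z')\ge\frac12\|G(z)-G(z')\|^2$. In (III), $D(z,z')\ge\frac12\|v(z)-v(z')\|^2$.*

**Proof.** In (I), put $\bar z=z-G(z)$. Then $\bar p=p+\alpha(A\bar x-b)$ and $p^+=\bar p+\alpha A(x-\bar x)$. The projection in (2.1) says that

$$M(x-\bar x)-\alpha(H\bar x+c+A^{\mathsf T}\bar p)$$

is a Euclidean normal to $Q$ at $\bar x$. Hence $\bar z$ is the saddle point of (2.5) in the chosen norm. This identification is known for the discrete method; see Shefi and Teboulle [17].

In (I) and (II), set $\Phi(z)=\alpha\mathcal L(\bar z)+\frac12\|u\|^2-\frac12\|v\|^2$ and define $D$ by (2.6). Primes denote values at $z'$. The optimality conditions for (2.5) give

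$$\alpha\mathcal L(\bar z)+\langle u,\bar x'-\bar x\rangle\le\alpha\mathcal L(\bar x',\bar p)\le\alpha\mathcal L(\bar z')-\langle v',\bar p-\bar p'\rangle.\tag{2.8}$$

The right side minus the left side equals $D(z,z')-\frac12\|G-G'\|^2$. By (2.7), $G$ is $1$-Lipschitz and $0\le D(z,z')\le\|z-z'\|^2$. Thus $\Phi$ is $C^1$ with the required gradients.

In (III), take $\Phi=\alpha f(x)+\frac12\|p^+\|^2-\frac12\|p\|^2$. This function is $C^1$, has the required gradients, and equals $\alpha\mathcal L(x,p^+)-\frac12\|v\|^2$. Now (2.8) holds with $\bar z=(x,p^+)$, and the difference of its outer terms is $D(z,z')-\frac12\|v-v'\|^2$. $\square$

## 3. The Second-Order System with Two Friction Schedules

Fix a $C^2$ function $\chi:[0,1]\to[0,1]$ that decreases from $1$ to $0$ on $[0,\frac14]$, vanishes on $[\frac14,\frac12]$, increases to $1$ on $[\frac12,\frac34]$, and equals $1$ afterwards. For $1\le\kappa\le T^{1/3}$, put

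$$\psi(t)=\kappa^{-1/4}+(1-\kappa^{-1/4})\chi(t/T),\qquad\beta_1=16\psi^{-4},\qquad\beta_2=16\psi^4.\tag{3.1}$$

**Theorem 3.1.** *There are constants $C,T_0$, depending only on $\chi$, with the following property. Let $\Phi$ be $C^1$, let $G=(u,v)=(\nabla_x\Phi,-\nabla_p\Phi)$ vanish at $z^*$, and suppose that*

$$D(z,z')\ge\tfrac12\|u(z)-u(z')\|^2\quad\text{for all }z,z'.\tag{3.2}$$

*Let $T\ge T_0$, let $z$ solve (2.4) with the frictions (3.1), and put*

$$R^2=\|z(0)-z^*\|^2+\|\dot z(0)\|^2+\langle G(z(0)),z(0)-z^*\rangle.$$

*Then*

$$\max_{0\le t\le T}\|z(t)-z^*\|\le C\kappa R,\qquad\|u(z(T))\|+\|\dot z(T)\|\le\frac{CR}{\sqrt{\kappa T}}.\tag{3.3}$$

*If $v$ is $\ell$-Lipschitz, then also $\|v(z(T))\|\le C(1+\ell)R/\sqrt{\kappa T}$.*

By Lemma 2.1, the theorem applies to (I) and (II) with $\ell=1$ and $R^2\le2\|z(0)-z^*\|^2+\|\dot z(0)\|^2$. It applies to (III) after exchanging $x$ with $p$ and replacing $\Phi$ by $-\Phi$. Taking $\kappa=T^{1/3}$ gives the following.

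**Corollary 3.2.** *Let $T\ge T_0$ and $\kappa=T^{1/3}$. Under (I) or (II),*

$$\|G(z(T))\|+\|\dot z(T)\|\le C\,T^{-2/3}\big(\|z(0)-z^*\|+\|\dot z(0)\|\big).\tag{3.4}$$

*Under (III), with the two frictions in (3.1) exchanged, the constraint violation at $x(T)$ is at most $CR\,T^{-2/3}/\alpha$. If in addition $u$ is $\ell$-Lipschitz, the residual is at most $C(1+\ell)RT^{-2/3}$.*

Under an error bound, the schedule can be repeated. Let $Z^*$ be the set of saddle points.

**Corollary 3.3.** *Under (I) or (II), suppose that $\operatorname{dist}(z,Z^*)\le\Lambda\|G(z)\|$ whenever $\|G(z)\|\le r_0$, where $\Lambda\ge1$. Suppose that $\operatorname{dist}(z,Z^*)+\|\dot z\|\le r_0$ at time $0$. Then periodic frictions of period $O(\Lambda^{3/2})$ reduce $\operatorname{dist}(z,Z^*)+\|\dot z\|$ by at least one half over each period.*

**Proof.** Take $T=\max\{T_0,(2C\Lambda)^{3/2}\}$ and apply (3.4) on each period, with $z^*$ the nearest saddle point at its beginning. $\square$

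Such an error bound holds in (I) when $Q$ is polyhedral, since $G$ is then piecewise affine [18]. Proposition 4.1 shows that a common friction can need a time of order $\Lambda^2$ for each halving.

The rest of this section proves Theorem 3.1. We write $a\lesssim b$ or $a=O(b)$ for bounds whose constants depend only on $\chi$, and we enlarge $T_0$ when needed. Normalize $z^*=0$ and $\Phi(0)=0$. Put

$$\varepsilon=\dot\beta_1/\beta_1=-\dot\beta_2/\beta_2,\qquad\tau=R/\sqrt{\kappa T}.$$

By (3.1), $\beta_1\beta_2=256$ and $\beta_1\ge\beta_2\ge16/\kappa$. Moreover,

$$|\varepsilon|\lesssim\frac1{T\psi}\le T^{-11/12},\qquad|\dot\varepsilon|\lesssim\frac1{(T\psi)^2}\le T^{-11/6},\qquad\exp\int_0^t|\varepsilon|\le\kappa^2\psi(t)^4.\tag{3.5}$$

We shall also use Young's inequality in the form

$$\frac8{\beta_2}\|a\|\|b\|\le\frac1{32}\|a\|^2+2\frac{\beta_1}{\beta_2}\|b\|^2.\tag{3.6}$$

### 3.1. An a priori bound

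**Lemma 3.4.** *Let $\rho^2=\beta_1\|x\|^2+\beta_2\|p\|^2$ and $E_*=\rho^2+(D(z,0)+\|\dot z\|^2)/\beta_2$. Then $E_*\lesssim\kappa^2\psi^4R^2$ on $[0,T]$.*

**Proof.** Define

$$J_*=\tfrac12\|\dot z\|^2-\Phi(z)=\tfrac12\|\dot z\|^2+D(z,0)-\langle u,x\rangle,$$

$$V_*=\tfrac12\rho^2+\langle z,\dot z\rangle+\frac{4J_*}{\beta_2},\qquad\mathcal D_*=\langle G,z\rangle+\frac{\beta_1}{\beta_2}\|\dot x\|^2+\|\dot p\|^2.$$

We have $|\langle z,\dot z\rangle|\le\rho^2/4+\|\dot z\|^2/\beta_2$. By (3.2), $|\langle u,x\rangle|\le\frac12D(z,0)+\|x\|^2$. Hence $E_*/5\le V_*\le6E_*$. Differentiation gives

$$\begin{aligned}\dot V_*={}&-\langle G,z\rangle+\|\dot z\|^2-\frac4{\beta_2}\big(2\langle u,\dot x\rangle+\beta_1\|\dot x\|^2+\beta_2\|\dot p\|^2\big)\\&+\varepsilon\Big(\frac{\beta_1\|x\|^2-\beta_2\|p\|^2}2+\frac{4J_*}{\beta_2}\Big).\end{aligned}$$

By (2.7) and (3.2), $\|u\|^2\le\langle G,z\rangle$. So (3.6) bounds the first line by $-\frac12\mathcal D_*$. The second line is at most

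$$|\varepsilon|V_*+|\varepsilon|\big(|\langle z,\dot z\rangle|+8|J_*|/\beta_2\big)\le|\varepsilon|V_*+C|\varepsilon|\big(\kappa\mathcal D_*+\sqrt{\kappa\mathcal D_*E_*}\big).$$

Here we used $|J_*|\le\mathcal D_*+\sqrt{\mathcal D_*}\|x\|$ and $\|z\|,\ \|x\|/\beta_2\le\sqrt\kappa\,\rho$. Since $|\varepsilon|\kappa\lesssim T^{-7/12}$, it follows that $\dot V_*\le(|\varepsilon|+C\kappa\varepsilon^2)V_*$. Finally, $V_*(0)\lesssim R^2$ and $\int_0^T\kappa\varepsilon^2\lesssim1$, so (3.5) proves the lemma. $\square$

The lemma excludes blow-up and proves the first estimate in (3.3). Together with (3.5) and $\kappa^3\le T$, it also gives

$$\max_{[0,T]}|\varepsilon|\rho+\int_0^T|\dot\varepsilon|\rho\,dt\lesssim\frac{\kappa R}T\le\tau.\tag{3.7}$$

### 3.2. Crossed averages

Choose a starting time $t_0$ and a constant $\lambda$ such that

$$T^{-2/3}\le\lambda\le\beta_2(t)/100\quad\text{on }[t_0,T].\tag{3.8}$$

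Put $\lambda_1=\lambda+\varepsilon/2$ and $\lambda_2=\lambda-\varepsilon/2$. Both lie in $[\lambda/2,3\lambda/2]$. Define probability measures $\pi_1(t),\pi_2(t)$ by

$$\dot\pi_i=\lambda_i(\delta_{z(t)}-\pi_i),\qquad\pi_i(t_0)=\delta_0.$$

Let $\hat x,\hat v$ be the $\pi_1$-means of $x,v$, and let $\hat p,\hat u$ be the $\pi_2$-means of $p,u$. Write

$$\xi=x-\hat x,\qquad\eta=p-\hat p,\qquad\tilde u=u-\hat u,\qquad\tilde v=v-\hat v.$$

The derivatives of $\hat x,\hat v,\hat p,\hat u$ are then $\lambda_1\xi,\lambda_1\tilde v,\lambda_2\eta,\lambda_2\tilde u$. Introduce the nonnegative quantities

$$D_1=\int D(z,\cdot)\,d\pi_1,\qquad D_2=\int D(\cdot,z)\,d\pi_2,\qquad D_0=\iint D(z',z'')\,d\pi_2(z')\,d\pi_1(z''),$$

and the quantities

$$S_1=\int D(0,\cdot)\,d\pi_1-\langle\hat v,\hat p\rangle,\qquad S_2=\int D(\cdot,0)\,d\pi_2-\langle\hat u,\hat x\rangle.$$

Since $D(0,z)=\Phi+\langle v,p\rangle$ and $D(z,0)=-\Phi+\langle u,x\rangle$, expanding (2.6) gives $D_0=S_1+S_2$ and

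$$D_1=S_1-\Phi+\langle u,\xi\rangle-\langle\hat v,\eta\rangle,\qquad D_2=S_2+\Phi-\langle\hat u,\xi\rangle+\langle v,\eta\rangle.\tag{3.9}$$

Direct differentiation gives $\dot S_1=\lambda_1(\Phi+\langle v,\eta\rangle-S_1)-\lambda_2\langle\hat v,\eta\rangle$. We obtain three identities:

$$\langle\tilde u,\xi\rangle+\langle\tilde v,\eta\rangle=D_1+D_2-D_0,\tag{3.10}$$

$$\dot D_0=\lambda_2(D_1-D_0)+\lambda_1(D_2-D_0),\tag{3.11}$$

$$\dot S_1=\lambda_1(D_2-D_0)+\lambda_1\langle\hat u,\xi\rangle-\lambda_2\langle\hat v,\eta\rangle.\tag{3.12}$$

By (3.2) and Jensen's inequality,

$$\|\tilde u\|^2\le2D_2,\qquad\|\tilde u\|\le\sqrt{2D_1}+\sqrt{2D_0}.\tag{3.13}$$

For the second bound, compare both $u$ and $\hat u$ with $\int u\,d\pi_1$.

We next find the equations satisfied by $\xi$ and $\eta$. Put

$$\begin{aligned}q_1&=\dot\xi+\beta_1\xi,&d_1&=\hat u+\lambda_2q_1,&r_1&=\varepsilon\dot\xi+\tfrac12\dot\varepsilon\xi,\\q_2&=\dot\eta+\beta_2\eta,&d_2&=\hat v+\lambda_1q_2,&r_2&=-\varepsilon\dot\eta-\tfrac12\dot\varepsilon\eta.\end{aligned}$$

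Substituting $\dot x=\dot\xi+\lambda_1\xi$ and $\dot p=\dot\eta+\lambda_2\eta$ into (2.4) yields

$$\begin{aligned}\dot q_1&=\ddot\xi+\beta_1\dot\xi+\varepsilon\beta_1\xi=-\tilde u-d_1-r_1,\\\dot q_2&=\ddot\eta+\beta_2\dot\eta-\varepsilon\beta_2\eta=-\tilde v-d_2-r_2.\end{aligned}\tag{3.14}$$

Consequently,

$$\dot d_1=-\lambda_2(d_1+r_1)-\tfrac12\dot\varepsilon q_1,\qquad\dot d_2=-\lambda_1(d_2+r_2)+\tfrac12\dot\varepsilon q_2.\tag{3.15}$$

Let $d=(d_1/\sqrt{\beta_1},\,d_2/\sqrt{\beta_2})$ and $N=\beta_1\|\xi\|^2+\beta_2\|\eta\|^2$. The energies and the dissipation are

$$E=N+\frac{D_1+\|\dot\xi\|^2+\|\dot\eta\|^2}{\beta_2}+\frac{D_0}\lambda,\qquad\mathcal E=E+\frac{\|d\|^2}{\lambda^2},$$

$$\mathcal D=D_0+D_1+D_2+\frac{\beta_1}{\beta_2}\|\dot\xi\|^2+\|\dot\eta\|^2.$$

Errors will be measured by

$$w=|\varepsilon|\sqrt{\mathcal D/\lambda}+|\dot\varepsilon|\sqrt E/\lambda,\qquad\mathcal R=(w+\|d\|)\big(\sqrt E+\sqrt{\mathcal D/\lambda}\big).$$

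The definitions and (3.8) imply

$$\begin{gathered}\|\xi\|,\ \|\eta\|,\ \frac{\|\xi\|}{\beta_2}\le\sqrt{E/\lambda},\qquad\frac{\sqrt{\beta_1}\|\dot\xi\|}{\beta_2},\ \frac{\|\dot\eta\|}{\sqrt{\beta_2}}\le\sqrt{\mathcal D/\lambda},\\\frac{\|q_i\|}{\sqrt{\beta_i}}\le2\sqrt E,\qquad\frac{\|r_i\|}{\sqrt{\beta_i}}\le w,\qquad\frac{\|\hat u\|}{\sqrt{\beta_1}}+\frac{\|\hat v\|}{\sqrt{\beta_2}}\lesssim\lambda\sqrt{\mathcal E}.\end{gathered}\tag{3.16}$$

Since $\lambda_2+\varepsilon/2=\lambda_1-\varepsilon/2=\lambda$, equation (3.15) gives

$$\|\dot d+\lambda d\|\lesssim\lambda w.\tag{3.17}$$

At time $t_0$, the four means and $D_0$ vanish, and $D_1=D(z,0)$. Hence

$$\mathcal E(t_0)\lesssim E_*(t_0).\tag{3.18}$$

### 3.3. The adiabatic invariant

Set $\gamma=\varepsilon/(2\lambda_1\lambda_2)$ and

$$U=\tfrac12N+\langle\xi,\dot\xi\rangle+\langle\eta,\dot\eta\rangle,\qquad J=D_1-\langle\tilde u,\xi\rangle+\tfrac12\|\dot\xi\|^2+\tfrac12\|\dot\eta\|^2,$$

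$$V=U+\frac{4J}{\beta_2}+\frac{2D_0}{3\lambda}.$$

**Lemma 3.5.** *We have $E/5\le V\le6E$ and*

$$\dot V-\gamma\dot S_1\le-\tfrac16\mathcal D+C\mathcal R.\tag{3.19}$$

**Proof.** The cross terms in $U$ have absolute value at most $N/4+(\|\dot\xi\|^2+\|\dot\eta\|^2)/\beta_2$. By (3.13), $|\langle\tilde u,\xi\rangle|\le\frac12(D_0+D_1)+2\|\xi\|^2$. Using $1/\beta_2=\beta_1/256$ and (3.8), we obtain the bounds on $V$.

Put $N_-=\beta_1\|\xi\|^2-\beta_2\|\eta\|^2$. Below we estimate errors by (3.16), noting that both $|\varepsilon|\mathcal D/\lambda$ and $|\varepsilon|\sqrt{E\mathcal D/\lambda}$ are at most $\mathcal R$. Equations (3.14) and (3.10) give

$$\dot U=-\tfrac12\varepsilon N_-+\|\dot\xi\|^2+\|\dot\eta\|^2-(D_1+D_2-D_0)+O(\mathcal R),\tag{3.20}$$

where the error is $-\langle d_1+r_1,\xi\rangle-\langle d_2+r_2,\eta\rangle$.

By (3.9), $D_1-\langle\tilde u,\xi\rangle=S_1-\Phi+\langle\hat u,\xi\rangle-\langle\hat v,\eta\rangle$, which is a $C^1$ function of time. Using (3.12), $\dot\Phi=\langle u,\dot x\rangle-\langle v,\dot p\rangle$ and (3.10), we find that its derivative is

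$$\lambda_2(D_2-D_0)-\varepsilon D_1-\langle\tilde u,\dot\xi\rangle+\langle\tilde v,\dot\eta\rangle.$$

Together with (3.14), this gives

$$\begin{aligned}\dot J={}&\lambda_2(D_2-D_0)-2\langle\tilde u,\dot\xi\rangle-\beta_1\|\dot\xi\|^2-\beta_2\|\dot\eta\|^2\\&-\varepsilon D_1-\langle d_1+r_1+\varepsilon\beta_1\xi,\dot\xi\rangle-\langle d_2+r_2-\varepsilon\beta_2\eta,\dot\eta\rangle.\end{aligned}$$

The second line divided by $\beta_2$ is $O(\mathcal R)$. So is $\varepsilon J/\beta_2$, because $|J|\le\mathcal D+\sqrt{2\mathcal D}\|\xi\|$. By (3.6), (3.8) and (3.13),

$$\frac d{dt}\frac{4J}{\beta_2}\le\Big(\frac6{100}+\frac1{16}\Big)D_2-2\frac{\beta_1}{\beta_2}\|\dot\xi\|^2-4\|\dot\eta\|^2+C\mathcal R.\tag{3.21}$$

Next, (3.11) gives

$$\frac d{dt}\frac{2D_0}{3\lambda}=\frac23(D_1+D_2-2D_0)+O(\mathcal R).\tag{3.22}$$

Adding (3.20)-(3.22), we obtain $\dot V\le-\frac12\varepsilon N_--\frac16\mathcal D+C\mathcal R$.

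Finally, insert $\hat u=d_1-\lambda_2q_1$ and $\hat v=d_2-\lambda_1q_2$ into (3.12):

$$\begin{aligned}\gamma\dot S_1&=-\frac\varepsilon2\big(N_-+\langle\xi,\dot\xi\rangle-\langle\eta,\dot\eta\rangle\big)+\frac\varepsilon{2\lambda_2}\big(D_2-D_0+\langle d_1,\xi\rangle\big)-\frac\varepsilon{2\lambda_1}\langle d_2,\eta\rangle\\&=-\tfrac12\varepsilon N_-+O(\mathcal R).\end{aligned}$$

Subtraction cancels the term $\varepsilon N_-$ and proves (3.19). $\square$

The analogous term caused the factor $\kappa^2$ in Lemma 3.4. Its cancellation gives the following estimate, whose constant is independent of $\kappa$.

**Lemma 3.6.** *For every $t_1\in[t_0,T]$,*

$$\max_{[t_1,T]}\mathcal E+\int_{t_1}^T\mathcal D\,dt\lesssim\mathcal E(t_1)+\frac{\tau^2}{\lambda^2}.$$

**Proof.** Denote the left side by $Z^2$, and put $a=\sqrt{\mathcal E(t_1)}$ and $\sigma=T^{-1/12}$. All norms in time refer to $[t_1,T]$. By (3.5), (3.8) and the Cauchy-Schwarz inequality,

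$$\|w\|_{L^1}\lesssim(T^{-1/12}+T^{-1/6})Z,\qquad\lambda^{-1/2}\|w\|_{L^2}\lesssim(T^{-1/4}+T^{-1/3})Z.$$

Variation of constants in (3.17) then gives

$$\lambda^{-1}\|d\|_{L^\infty}+\|d\|_{L^1}+\lambda^{-1/2}\|d\|_{L^2}\lesssim a+\sigma Z.\tag{3.23}$$

Therefore $\int\mathcal R\lesssim(a+\sigma Z)Z$.

Since $D\ge0$ and $S_1+S_2=D_0$, we have $-\langle\hat v,\hat p\rangle\le S_1\le D_0+\langle\hat u,\hat x\rangle$. Both $\sqrt{\beta_1}\|\hat x\|$ and $\sqrt{\beta_2}\|\hat p\|$ are at most $\rho+\sqrt E$. Hence (3.16) gives

$$|S_1|\lesssim\lambda(\mathcal E+\rho\sqrt{\mathcal E}).$$

Also $|\gamma|\lesssim|\varepsilon|/\lambda^2$ and $|\dot\gamma|\lesssim|\dot\varepsilon|/\lambda^2$. By (3.5) and (3.7),

$$\max|\gamma S_1|+\int|\dot\gamma S_1|\lesssim\sigma Z^2+Z\tau/\lambda.$$

Integrate (3.19) from $t_1$ to an arbitrary $t\le T$, treating $\gamma\dot S_1$ by parts. Combining the result with (3.23) gives

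$$Z^2\lesssim a^2+aZ+\sigma Z^2+Z\tau/\lambda.$$

For large $T$ the term $\sigma Z^2$ is absorbed, and $Z\lesssim a+\tau/\lambda$. $\square$

The last lemma lets us change $\lambda$ while the frictions are constant. Put $\mathcal K=\beta_1\|\dot x\|^2+\beta_2\|\dot p\|^2$, which does not depend on the averages. Wherever $\varepsilon=0$,

$$\mathcal K\le2\beta_2\mathcal D+2\lambda^2E.\tag{3.24}$$

**Lemma 3.7.** *If the frictions are constant on $[t_0,t_0+T/4]$, there is $t_1\in[t_0,t_0+T/8]$ such that*

$$\lambda^2\mathcal E(t_1)\lesssim\tau^2+\frac1T\int_{t_0}^{t_0+T/4}\mathcal K\,dt.$$

**Proof.** On this interval $w=\gamma=0$, $\dot d=-\lambda d$ and $\dot N\le-\lambda N+\mathcal K/\lambda$. Also $\lambda E\le\mathcal D+\lambda N$. By (3.19) and Young's inequality, there is a constant $C_1\ge1$ with

$$\dot V+\dot N\le-\tfrac1{12}(\mathcal D+\lambda N)+C_1\|d\|^2/\lambda+\mathcal K/\lambda.$$

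Thus $Y=V+N+C_1\|d\|^2/\lambda^2$ is comparable with $\mathcal E$ and satisfies $\dot Y\le-c\lambda Y+\mathcal K/\lambda$ for a constant $c>0$. Its mean over $[t_0+T/16,t_0+T/8]$ is therefore at most

$$e^{-c\lambda T/16}Y(t_0)+\frac C{\lambda^2T}\int_{t_0}^{t_0+T/4}\mathcal K\,dt.$$

By (3.18) and Lemma 3.4, $Y(t_0)\lesssim\kappa^2R^2$. Since $\lambda T\ge T^{1/3}$, the first term is $O(\tau^2)$. As $\lambda\le1$, the lemma follows. $\square$

### 3.4. Proof of Theorem 3.1

We use the averages three times. Each choice below satisfies (3.8) for large $T$.

First take $t_0=0$ and $\lambda=(\kappa T)^{-1/2}$. By (3.18), $\mathcal E(0)\lesssim R^2=\tau^2/\lambda^2$. On $[T/4,T/2]$ we have $\beta_2=16/\kappa$, so Lemma 3.6 and (3.24) give

$$\frac1T\int_{T/4}^{T/2}\mathcal K\,dt\lesssim\Big(\frac1{\kappa T}+\lambda^2\Big)\frac{\tau^2}{\lambda^2}\lesssim\tau^2.$$

Next take $t_0=T/4$ and $\lambda=T^{-1/2}$. Lemma 3.7 provides $t_1\le3T/8$ with $\mathcal E(t_1)\lesssim\tau^2/\lambda^2$. Lemma 3.6 carries this bound to the last quarter of the interval, where $\beta_1=\beta_2=16$. Hence

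$$\frac1T\int_{3T/4}^T\mathcal K\,dt\lesssim\Big(\frac1T+\lambda^2\Big)\frac{\tau^2}{\lambda^2}\lesssim\tau^2.$$

Finally take $t_0=3T/4$ and $\lambda=1/10$. Lemmas 3.7 and 3.6 give $\mathcal E\lesssim\tau^2$ on $[7T/8,T]$. All weights in $\mathcal E$ are now absolute constants. By (3.13) and (3.16), $\|\dot z\|+\|u\|\lesssim\tau$ on this interval. This proves (3.3).

If $v$ is $\ell$-Lipschitz, integrate the second equation of (2.4) over $[T-1,T]$. This gives

$$\|v(z(T))\|\le(18+\ell)\max_{[T-1,T]}\|\dot z\|\lesssim(1+\ell)\tau.\qquad\square$$

## 4. Worst-Case Examples

In this section the frictions are arbitrary nonnegative functions, locally integrable on $(0,T]$. Trajectories are $C^1$ on $[0,T]$ and start at rest. Define

$$K_i(t,s)=\exp\Big(-\int_s^t\beta_i\Big)\le1,\qquad\Gamma=\int_0^T\!\!\int_0^t(K_1+K_2)(t,s)\,ds\,dt.$$

**Example 4.1.** Take $f=0$, $Q=\mathbb R$ and the equality constraint $\alpha g(x)=\omega x$, where $0<\omega\le\frac12$. The unique saddle point is $0$. Feedback (I) is

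$$u=\omega^2x+\omega p,\qquad v=\omega^2p-\omega(1-\omega^2)x.\tag{4.1}$$

In the isometric coordinate $\zeta=\sqrt{1-\omega^2}\,x+ip$, the map $G$ is multiplication by $\omega^2-i\omega\sqrt{1-\omega^2}$. In particular $\|G(z)\|=\omega\|z\|$.

Feedback (II) for the constraint $\alpha g(x)=\omega x/\sqrt{1-\omega^2}$ is the same multiplication in the coordinate $x+ip$. The residual bounds below therefore hold for both (I) and (II).

**Proposition 4.1.** *If $\beta_1=\beta_2$, then in Example 4.1 we have $\|z(t)\|\ge e^{-2\omega^2t}\|z(0)\|$. For $T\ge1$ and $\omega=1/(2\sqrt T)$, it follows that $\|G(z(T))\|\ge\|z(0)\|/(4\sqrt T)$.*

**Proof.** Let $z(0)\ne0$, and put $\beta=\beta_1$, $s=\omega^2$, $k=\sqrt{s(1-s)}$ and $\theta=s/k$. As long as $\zeta\ne0$, write $\dot\zeta/\zeta=a+ib$. Then $a(0)=b(0)=0$ and

$$\dot a=-\beta a-s+b^2-a^2,\qquad\dot b=-\beta b+k-2ab.$$

The function $y=a+\theta b$ satisfies $\dot y=-\beta y-y^2+(1+\theta^2)b^2$. Thus $\dot y\ge-y^2$ wherever $y<0$, and Gronwall's inequality shows that $y\ge0$.

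Wherever $a\le-2s$, we therefore have

$$b^2-a^2\ge a^2(\theta^{-2}-1)\ge4s(1-2s)\ge2s,$$

and so $\dot a>0$. Hence $a\ge-2s$ throughout. This gives the lower bound on $|\zeta|$ and shows that $\zeta$ never vanishes. $\square$

For separate frictions we estimate a determinant. Let $X(\omega)$ be the $2\times2$ matrix mapping $(x(0),p(0))$ to $(x(T),p(T))$ in Example 4.1. The next proof uses a perturbation of the sign structure of monotone cyclic feedback systems, studied by Mallet-Paret and Smith [19].

**Lemma 4.2.** *If $\omega^2\Gamma\le\frac14$, then $\det X(\omega)\ge\frac12$.*

**Proof.** Collect the two fundamental solutions into vectors $x(t),p(t)\in\mathbb R^2$, and let $\wedge$ denote the determinant of two vectors. Put

$$\Delta=x\wedge p,\quad A_1=\dot x\wedge p,\quad A_2=x\wedge\dot p,\quad B_1=\dot x\wedge x,\quad B_2=\dot p\wedge p,\quad W=\dot x\wedge\dot p.$$

Initially $\Delta=1$ and the other quantities vanish. With $k_1=\omega$ and $k_2=\omega(1-\omega^2)$, we have

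$$\dot\Delta=A_1+A_2,\qquad\dot A_i=-\beta_iA_i-\omega^2\Delta+W,\qquad\dot B_i=-\beta_iB_i+k_i\Delta,$$

$$\dot W=-(\beta_1+\beta_2)W-\omega^2(A_1+A_2)+k_2B_1+k_1B_2.$$

Let $F(t)=1+\int_0^t(A_1^++A_2^+)$, where $A_i^\pm$ are the positive and negative parts. This function is nondecreasing, and $\Delta\le F$.

As long as $\Delta\ge0$, variation of constants gives successively $B_i\ge0$, $W\ge-\omega^2F$ and

$$A_i(t)\ge-2\omega^2F(t)\int_0^tK_i(t,s)\,ds.$$

Therefore

$$\Delta(t)=F(t)-\int_0^t(A_1^-+A_2^-)\ge F(t)(1-2\omega^2\Gamma)\ge\tfrac12.$$

By continuity, the estimate persists up to $T$. $\square$

If both frictions are bounded below by a fixed positive constant, then $\Gamma=O(T)$, and the lemma forces a worst-case residual of at least the order $T^{-1/2}$. Acceleration thus requires a large $\Gamma$. The next example shows that a large $\Gamma$ amplifies other components.

**Example 4.2.** Let $\nu$ be a finitely supported probability measure on $(0,\frac12]$. For each atom $\omega$ of mass $\nu_\omega$, take two copies of Example 4.1, with initial points $\sqrt{\nu_\omega/2}\,(1,0)$ and $\sqrt{\nu_\omega/2}\,(0,1)$. The direct sum is a linear program with unique saddle point $0$, and $\frac34\le\|z(0)\|^2\le1$. With $|\cdot|_F$ the Frobenius norm,

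$$\|z(T)\|^2\ge\frac38\int|X|_F^2\,d\nu,\qquad\|G(z(T))\|^2\ge\frac38\int\omega^2|X|_F^2\,d\nu.\tag{4.2}$$

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property, under either (I) or (II). For all $T\ge1$ and $\kappa\ge1$, there are a linear program with $O(T)$ variables and constraints, and an initial point at distance $R>0$ from its unique saddle point $z^*$, such that every pair of nonnegative frictions gives, from rest,*

$$\|G(z(T))\|\ge cR\,T^{-2/3}.$$

*If moreover $\|z(T)-z^*\|\le\kappa R$, then $\|G(z(T))\|\ge cR/\sqrt{\kappa T}$.*

The program is chosen before the frictions. The theorem therefore also covers frictions that depend on the state or on the data.

**Proof.** Let $G_\omega$ be the matrix of (4.1), and let $K=\operatorname{diag}(K_1,K_2)$. In Example 4.1,

$$z(t)=z(0)-\int_0^t\!\!\int_0^sK(s,r)G_\omega z(r)\,dr\,ds.$$

For complex $|\omega|\le1$, the Euclidean norm of $G_\omega$ is less than $4$. Picard iteration shows that $X$ is entire, with entries bounded by $\cosh2T$ on the unit disc.

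Put $h=X_{21}-X_{12}$. The first Picard iterate gives $h'(0)=\Gamma$. The symmetry $(\omega,p)\mapsto(-\omega,-p)$ shows that $h$ is odd. By Cauchy's estimates, its Taylor polynomial $h_k$ of order $k=\lceil6T\rceil$ satisfies

$$|h-h_k|\le2e^{2T}2^{-k}\le2e^{-2T}\quad\text{on }[0,\tfrac12].\tag{4.3}$$

Let $q$ be an odd real polynomial of degree at most $k$. Bernstein's inequality, applied to $q$ and to $\omega q$ after the substitution $\omega=\frac12\sin\vartheta$, gives

$$|q'(0)|\le CT\max_{[0,1/2]}|q|,\qquad|q'(0)|\le CT^2\max_{[0,1/2]}|\omega q|.$$

By the Hahn-Banach and Carathéodory theorems, a linear functional on a $j$-dimensional subspace of $C[0,\frac12]$ is a combination of at most $j+1$ point evaluations whose coefficients have absolute sum at most its norm. Hence there are probability measures $\nu_1,\nu_2$, each with $O(T)$ atoms, such that

$$|q'(0)|\le CT\int|q|\,d\nu_1,\qquad|q'(0)|\le CT^2\int|\omega q|\,d\nu_2\tag{4.4}$$

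for all such $q$. Atoms at $0$ can be discarded, since $q(0)=0$. These measures depend only on $T$.

Use Example 4.2 with $\nu=\frac14(\nu_1+\nu_2+\delta_{\omega_1}+\delta_{\omega_2})$, where $\omega_1,\omega_2$ will be fixed in a moment. Applying (4.4) to $h_k$, and then (4.3), (4.2) and the Cauchy-Schwarz inequality, we obtain

$$\Gamma\le C_2T\big(\|z(T)\|+e^{-2T}\big),\qquad\Gamma\le C_2T^2\big(\|G(z(T))\|+e^{-2T}\big).$$

The constant $C_2\ge1$ is absolute. Choose

$$\omega_1=(8C_2\kappa T)^{-1/2},\qquad\omega_2=(8C_2)^{-1/2}T^{-2/3}.$$

Whenever $\omega_j^2\Gamma\le\frac14$, Lemma 4.2 gives $|X(\omega_j)|_F^2\ge2\det X(\omega_j)\ge1$. Then (4.2) yields $\|G(z(T))\|\ge\omega_j/4$.

If $\|G(z(T))\|>T^{-2/3}$, the first assertion holds because $R\le1$. Otherwise $\Gamma\le2C_2T^{4/3}$, and the preceding bound applies with $j=2$. If $\|z(T)\|\le\kappa R$, then $\Gamma\le2C_2\kappa T$, and it applies with $j=1$. $\square$

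## 5. Conclusion

For the unit-mass system with feedback (I) or (II), the best worst-case residual attainable by nonnegative frictions at a prescribed time $T$ has order $RT^{-2/3}$. A common friction cannot do better than $RT^{-1/2}$. More precisely, for $1\le\kappa\le T^{1/3}$, allowing the trajectory a distance of order $\kappa R$ gives the optimal residual order $R/\sqrt{\kappa T}$.

These are bounds on the residual in continuous time. Because the trajectory may move far away, they do not by themselves improve the objective error, although they give a faster linear rate under an error bound. We have not treated discretizations, or the explicit system (2.1)-(2.3) with a nonquadratic objective or with inequality constraints outside $Q$.

## References

[1] Chen, X.X., Wang, L., Sun, J.H. and Yuan, Y.H. (2022) The Second-Order Differential Equation System with the Feedback Controls for Solving Convex Programming. *Open Journal of Applied Sciences*, **12**, 977-989.

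[2] Antipin, A.S. (1994) Feedback-Controlled Saddle Gradient Processes. *Automation and Remote Control*, **55**, 311-320.

[3] Attouch, H. and Maingé, P.-E. (2011) Asymptotic Behavior of Second-Order Dissipative Evolution Equations Combining Potential with Non-Potential Effects. *ESAIM: Control, Optimisation and Calculus of Variations*, **17**, 836-857.

[4] Boţ, R.I. and Csetnek, E.R. (2016) Second Order Forward-Backward Dynamical Systems for Monotone Inclusion Problems. *SIAM Journal on Control and Optimization*, **54**, 1423-1443.

[5] Boţ, R.I. and Csetnek, E.R. (2014) A Dynamical System Associated with the Fixed Points Set of a Nonexpansive Operator. arXiv:1411.4442.

[6] Golowich, N., Pattathil, S. and Daskalakis, C. (2020) Tight Last-Iterate Convergence Rates for No-Regret Learning in Multi-Player Games. arXiv:2010.13724.

[7] Lieder, F. (2021) On the Convergence Rate of the Halpern-Iteration. *Optimization Letters*, **15**, 405-418.

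[8] Boţ, R.I., Csetnek, E.R. and Nguyen, D.-K. (2025) Fast Optimistic Gradient Descent Ascent (OGDA) Method in Continuous and Discrete Time. *Foundations of Computational Mathematics*, **25**, 163-222.

[9] Attouch, H. and Peypouquet, J. (2019) Convergence of Inertial Dynamics and Proximal Algorithms Governed by Maximally Monotone Operators. *Mathematical Programming*, **174**, 391-432.

[10] He, X. (2026) Accelerated Primal-Dual Dynamical Systems for Convex Optimization with Nonlinear Inequality Constraints. arXiv:2609.01415.

[11] Altschuler, J.M. and Parrilo, P.A. (2023) Acceleration by Stepsize Hedging II: Silver Stepsize Schedule for Smooth Convex Optimization. arXiv:2309.16530.

[12] Shugart, H. and Altschuler, J.M. (2025) Negative Stepsizes Make Gradient-Descent-Ascent Converge. arXiv:2505.01423.

[13] Wu, Y., Zheng, W., Cai, Y. and Luo, H. (2026) Accelerating Min-Max Optimization via Power-Law Stepsizes. arXiv:2606.01764.

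[14] Landau, L.D. and Lifshitz, E.M. (1976) *Mechanics*. 3rd Edition, Pergamon Press, Oxford.

[15] Zames, G. and Falb, P.L. (1968) Stability Conditions for Systems with Monotone and Slope-Restricted Nonlinearities. *SIAM Journal on Control*, **6**, 89-108.

[16] Rockafellar, R.T. (1976) Augmented Lagrangians and Applications of the Proximal Point Algorithm in Convex Programming. *Mathematics of Operations Research*, **1**, 97-116.

[17] Shefi, R. and Teboulle, M. (2014) Rate of Convergence Analysis of Decomposition Methods Based on the Proximal Method of Multipliers for Convex Minimization. *SIAM Journal on Optimization*, **24**, 269-297.

[18] Robinson, S.M. (1981) Some Continuity Properties of Polyhedral Multifunctions. *Mathematical Programming Study*, **14**, 206-214.

[19] Mallet-Paret, J. and Smith, H.L. (1990) The Poincaré-Bendixson Theorem for Monotone Cyclic Feedback Systems. *Journal of Dynamics and Differential Equations*, **2**, 367-421.
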